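\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\P{\mathrm{P}}
\def\E{\mathrm{E}}
\def\e{\mathrm{e}}
\def\Re{\mathrm{Re}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}

\title{Minimax estimation of the job-size distribution for an M/G/1 queue from busy/idle probes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An M/G/1 queue with unknown arrival rate is probed $n$ times at Poisson epochs, and each probe records only whether the server is idle. We show that these bits suffice to estimate the job-size distribution function, and we find the minimax mean square error at a point. If the characteristic function of the job size decays like $|s|^{-\eta}$ and the probing rate is $\xi$, the minimax risk is of order $\xi/n+(\xi\log n)^{-\eta}$, uniformly in $1\leq\xi\leq n$. The best constant probing rate therefore gives $(n\log n)^{-\eta/(1+\eta)}$, slightly below the bound $n^{-\eta/(1+\eta)}$ that Ravner obtained from exact workloads and a known arrival rate. Varying the probing rate gives a polynomial improvement. The minimax risk over all sequential choices of rates is of order $n^{-2\eta/(2+\eta)}$ for $\eta<1$, $(\log n/n)^{2/3}$ for $\eta=1$, and $n^{-2\eta/(1+2\eta)}$ for $\eta>1$. Observing the queue length in place of a single bit does not improve these three rates.
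\end{abstract}

\noindent\textbf{Keywords} M/G/1 queue ; Poisson probing ; Quasi-busy period ; Minimax risk ; Poisson mixture ; Sequential design.

\section{Introduction}\label{sec:intro}

Performance models for servers and communication links take the job-size distribution as an input, and this distribution must often be inferred from measurements of congestion. One established scheme is to probe the workload at Poisson epochs. For the M/G/1 queue with a known arrival rate, Ravner \cite{R} showed that $n$ such observations determine the cumulative distribution function (CDF) $G$ of the job size with mean square error (MSE) $O(n^{-\eta/(1+\eta)})$, where $\eta$ is a smoothness parameter. The workload is a demanding measurement, however, because it is the sum of the remaining sizes of all jobs present. It is much easier to find out whether the server is working.

Indicators of idleness enter the estimator of \cite{R} through their average. This work asks what can be learned when they are the only data, and how fast one should then probe. Their average reveals only the load, so all information on the shape of $G$ must come from the dependence between probes. The probing rate becomes the main design variable: slow probing covers many busy periods but measures them poorly, and fast probing measures a few of them well.

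We determine the minimax risk, up to constants, for each constant probing rate and for the best sequential choice of rates. The upper bounds exploit the fact that the number of busy probes between two idle ones is a mixed Poisson variable. The lower bounds rely on a perturbation of the busy-period equation and on a random time change of the queue.

\medskip
We write $\bar F=1-F$ for the tail of a CDF $F$, $F^{*k}$ for its convolution powers, and $\|f\|_x=\sup_{0\leq t\leq x}|f(t)|$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

\subsection{Model and objective}\label{sec:model}

The arrival process is Poisson with rate $\lambda$, and the server works at unit speed. Job sizes are iid copies of a positive variable $B$ with continuous CDF $G$, characteristic function $\gamma$ and Laplace--Stieltjes transform (LST) $\widetilde G$. The load is $\rho=\lambda\E[B]<1$ and the workload at time $t$ is $V(t)$. Probes are sent at times $0=T_0<T_1<\cdots$, and the data are
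\[
I_j=\ind\{V(T_j)=0\}\ ,\quad j=0,\ldots,n\ .
\]
As in \cite{R}, the epochs $T_j$ are not part of the sample. Given the past, the gap $T_j-T_{j-1}$ is exponential with rate $\xi_j$ and independent of the queue. A \emph{design} specifies each $\xi_j\geq1$ as a function of $I_0,\ldots,I_{j-1}$. Any other positive floor on the rates is equivalent after a change of time unit. Poisson sampling is the constant design $\xi_j=\xi$.

Let $H$ be the CDF of a busy period and $\beta$ its LST. For $\Re q\geq0$ put $\phi(q)=\lambda(1-\beta(q))$ and $\psi(q)=q+\phi(q)$. The classical Kendall--Tak\'acs equation is
\begin{equation}\label{eq:KT}
\beta(q)=\widetilde G(\psi(q))\ .
\end{equation}
A \emph{run at rate $\xi$} starts just after an idle probe and consists of the probes, all sent at rate $\xi$, up to and including the next idle one. This is the quasi-busy period of \cite{MR}. Let $K$ be the number of busy probes in a run and $S$ the time for which the server is busy during it. Different runs are independent, $K$ given $S$ is Poisson with mean $\xi S$, and
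\begin{equation}\label{eq:Pi}
\Pi(q):=\E[\e^{-qS}]=\frac{\xi}{\xi+\phi(q)}\ ,\qquad
\E[(1-q/\xi)^K]=\Pi(q)\ \text{ if }|1-q/\xi|\leq1
\end{equation}
(see Lemma~\ref{lem:run}). We now construct two estimators. Both use a point $x>0$ and known bounds $\lambda_0\leq\lambda\leq\lambda_1$ and $\rho\leq1-\delta$.

\paragraph{Constant probing rate.}
Let $K_1,\ldots,K_m$ be the counts in the first $m=\lfloor\delta n/4\rfloor$ runs. The polynomials
\[
\Lambda_k(s)=\sum_{j=0}^k\frac{k!}{(k-j)!}\,\frac{(-s^2/\xi)^j}{(2j)!}
\]
satisfy $\E[\Lambda_K(s)|S]=\cos(s\sqrt S)$, by the formula for Poisson factorial moments. Fix an even $C^\infty$ function $w:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Given a truncation parameter $h$, estimate $Q(t)=Q_{\lambda,G}(t):=\xi\P(S>t)$ by
\begin{equation}\label{eq:Qhat}
\widehat Q(t)=\frac{2\xi}{\pi}\int_0^h w(s/h)\,\frac{\sin\big(s\sqrt{t\vee h^{-1}}\big)}{s}\Big(1-\frac1m\sum_{j=1}^m\Lambda_{K_j}(s)\Big)\diff s\ .
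\end{equation}
Let $(\widehat\lambda,\widehat G)$ minimize $\|Q_{\lambda,G}-\widehat Q\|_x$, to within $1/n$, over all stable pairs with $\lambda\in[\lambda_0,\lambda_1]$ and $G$ continuous. The functions $Q_{\lambda,G}$ are continuous, so the choice can be made measurably from a countable dense subfamily.

\paragraph{A ladder of probing rates.}
Let $h=2^J$ and $m_l=\lfloor 2^{(l-J)/2}\delta n/20\rfloor$. Probe at rate $1$ until the first idle probe. Then collect $m_l$ runs at rate $4^l$ for each $l=0,\ldots,J$, and finally $m_J$ runs at rate $h$. The total number of runs is at most $\delta n/4$. Let $\widehat p$ be the fraction of runs in the final group with $K=0$, and let $\check\lambda$ be the projection of $h(1/\widehat p-1)\in[0,\infty]$ on $[\lambda_0,\lambda_1]$.

Level $l$ is responsible for one frequency band: $\B_0=[-1,1]$, and $\B_l=\{2^{l-1}<|s|\leq2^l\}$ for $l\geq1$. If $K_{l,1},\ldots,K_{l,m_l}$ are its counts, then for $s\in\B_l$ equation \eqref{eq:Pi} suggests
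\[
\widehat\Pi(s)=\frac1{m_l}\sum_{j=1}^{m_l}\Big(1-\frac{1+is}{4^l}\Big)^{K_{l,j}},\qquad
\widehat\phi(s)=4^l\Big(\frac1{\widehat\Pi(s)}-1\Big)\ .
\]
We reset $\widehat\phi(s)$ to $0$ if it is undefined or exceeds $3\lambda_1$ in modulus. Lemma~\ref{lem:inv} provides the inversion formula
\begin{equation}\label{eq:inv}
\lambda G(x)=\frac1{2\pi}\int_\R\Psi_s\big(\lambda,\phi(1+is)\big)\diff s\ ,\qquad
\Psi_s(u,v):=\int_0^x\e^{(1+is)t}\,\frac{\e^{ut}-\e^{vt}}{t}\diff t\ .
\end{equation}
The estimator $\check G(x)$ is the projection on $[0,1]$ of
$(2\pi\check\lambda)^{-1}\Re\int_{-h}^h\Psi_s(\check\lambda,\widehat\phi(s))\diff s$.

\medskip
Each procedure returns a fixed admissible value if its runs are not completed by probe $n$, or if a prescribed number of runs is zero. For a class $\G$ of pairs $(\lambda,G)$, our objective is to find the order of
\[
\mathcal R_n(\xi;x)=\inf_{\widehat g}\sup_{(\lambda,G)\in\G}\E\big[(\widehat g-G(x))^2\big]\ ,
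\]
where $\widehat g$ ranges over all functions of $I_0,\ldots,I_n$ and the design is constant with rate $\xi$. We also seek the order of $\mathcal R_n^*(x)$, which is defined with a further infimum over all designs.

\subsection{Main contributions}

\begin{itemize}
\item We show that $\mathcal R_n(\xi;x)\asymp\xi/n+(\xi\log n)^{-\eta}$, uniformly in $1\leq\xi\leq n$. The upper bound holds for the uniform error on $[0,x]$ and also covers the unknown arrival rate.
\item We find the order of $\mathcal R_n^*(x)$ for every $\eta>0$. The ladder attains it, and every constant design is worse by a power of $n$. The lower bound allows the rate to be changed after each probe.
\item With the same number of probes and suitably chosen rates, both estimators improve on the guarantee of \cite{R}, although they use neither workload values nor the arrival rate.
\item We show that the order of $\mathcal R_n^*(x)$ is unchanged when the probes report queue lengths.
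\end{itemize}

\subsection{Related literature}

Inference for queues is surveyed in \cite{ANT}. Estimation of $G$ from workloads goes back to Hansen and Pitts \cite{HP}. Poisson probing was developed in \cite{RBM} and led to the estimator of \cite{R}, where an unknown arrival rate is treated heuristically and lower bounds are left open. For exact workloads at known equidistant times, Jacobovic and Kobzantsev \cite{JK} obtain mean absolute error $O(n^{-1/2}\log n)$, building on the Laplace inversion method of \cite{dBM}. Their reduction to decompounding needs both the workload increments and the elapsed times, and neither is available here.

The closest observation schemes are those of Bingham and Pitts \cite{BP} and of Mandjes and Ravner \cite{MR}. The former recover $G$ through \eqref{eq:KT} from exactly measured busy and idle periods. The latter introduce quasi-busy periods, derive their distribution, and use them to test between input processes. We take from these papers the ideas of inverting the busy-period equation and of splitting the bits into independent runs. We are not aware of an earlier nonparametric estimator of $G$ based on the bits, or of minimax results on the choice of probing rates.

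Logarithmic rates are familiar in Poisson mixture models \cite{Z,RR}. In binomial mixtures with $N$ records of length $t$, the resolution $(t\log N)^{-1/2}$ was identified in \cite{VKVK}; see \cite{LK,F} for smooth mixing densities. The term $(\xi\log n)^{-\eta}$ is the counterpart of this phenomenon. Our mixing law has unbounded support and depends nonlinearly on $G$, and alternatives in a lower bound must themselves come from a queue, so those results do not apply directly. The ladder follows the multilevel principle of Giles \cite{Gi}, which has recently been applied to mixing distributions under a sampling budget in \cite{Rep}.

\subsection{Organization of the paper}

Section~\ref{sec:main} states the theorems, discusses the rates, and reduces the proofs to four propositions. These are proved in Section~\ref{sec:proofs}. Section~\ref{sec:ql} treats queue-length observations, and Section~\ref{sec:end} lists some remaining questions.

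\section{Main results}\label{sec:main}

\begin{assumption}\label{as:class}
For constants $0<\lambda_0\leq\lambda_1$, $\delta\in(0,1)$ and $M,C_0,\eta>0$, the class $\G$ consists of all pairs $(\lambda,G)$ with $\lambda\in[\lambda_0,\lambda_1]$ and
\[
\text{(a) }\ \lambda\E[B]\leq1-\delta\ ,\qquad
\text{(b) }\ \E[B^3]\leq M\ ,\qquad
\text{(c) }\ \sup_{s\in\R}|s|^\eta|\gamma(s)|\leq C_0\ .
\]
Some pair $(\lambda_*,G_*)\in\G$ satisfies (a)--(c) with strict inequalities.
\end{assumption}

\begin{assumption}\label{as:start}
Either $V(0)$ has the stationary distribution or $V(0)=0$.
\end{assumption}

Conditions (a)--(c) are those of \cite{R}, with (c) in the uniform form that is used there to bound the bias. The strict inequalities exclude degenerate classes. Both assumptions are in force from now on. Positive constants $c,C$ may change between occurrences. They may depend on $x$, $w$, the quantities in Assumption~\ref{as:class} and the number $\zeta$ below, but not on $n$, $h$, the design or the pair in $\G$.

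\begin{theorem}\label{thm:const}
For all $n\geq2$ and $1\leq\xi\leq n$,
\[
\mathcal R_n(\xi;x)\asymp\frac{\xi}{n}+(\xi\log n)^{-\eta}\ .
\]
Moreover, if $0<\zeta\leq1/(32(1+\eta))$ and $h^2=\xi(1+\zeta\log(n/\xi))$, then
\begin{equation}\label{eq:up1}
\sup_\G\E\Big[(\widehat\lambda-\lambda)^2+\|\widehat G-G\|_x^2\Big]\leq C\Big(\frac{\xi}{n}+(\xi\log n)^{-\eta}\Big)\ .
\end{equation}
\end{theorem}

Let $d(h)=\int_0^h(1+s)^{-\eta}\diff s$, and let $h_n\geq1$ solve $h_n^{2\eta+1}d(h_n)=n$.

\begin{theorem}\label{thm:seq}
For all $n\geq2$,
\[
\mathcal R_n^*(x)\asymp h_n^{-2\eta}\asymp
\begin{cases}
n^{-2\eta/(2+\eta)}\ , & \eta<1\ ,\\
(\log n/n)^{2/3}\ , & \eta=1\ ,\\
n^{-2\eta/(1+2\eta)}\ , & \eta>1\ .
\end{cases}
\]
The upper bound is attained by the ladder with $J=\lfloor\log_2h_n\rfloor$.
\end{theorem}

\begin{remark}
The case $\lambda_0=\lambda_1$ is allowed. Knowledge of the arrival rate therefore does not change the order of either risk.
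\end{remark}

\begin{remark}
For a given $\xi$, the estimator in Theorem~\ref{thm:const} needs only an upper bound on $\eta$. Its output is a proper CDF. The bits are the same under every work-conserving service discipline, so the discipline need not be known.
\end{remark}

\subsection{On the risk convergence rate}

For fixed $\xi$ the risk is of order $(\log n)^{-\eta}$, so discarding the workload values is very costly if the probing rate cannot be chosen. The best constant rate is
\[
\xi\asymp n^{\frac1{1+\eta}}(\log n)^{-\frac{\eta}{1+\eta}}\ ,\qquad\text{for which}\qquad
\mathcal R_n(\xi;x)\asymp(n\log n)^{-\frac{\eta}{1+\eta}}\ .
\]

The rates have a simple interpretation. Counting probes measures a duration of order one with error $\xi^{-1/2}$, so resolving frequency $h$ requires $\xi$ of about $h^2$. The sample then covers about $n/h^2$ busy periods. Up to logarithms, the risk is $h^2/n+h^{-2\eta}$, which is the same expression that is balanced in \cite{R}. Most of this variance comes from low frequencies, which do not need fast probing. The ladder estimates each band at the lowest rate that resolves it and reduces the variance to $hd(h)/n$.

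\begin{example}\textit{Mixture of Gamma distributions:}
A finite Gamma mixture satisfies (c), for a suitable $C_0$, with $\eta$ equal to its smallest shape parameter. The running example of \cite{R} has $\eta=1$, and the bound obtained there is $n^{-1/2}$. Over a class with $\eta=1$, the minimax risk from bits is of order $1/\log n$ at a fixed rate, $(n\log n)^{-1/2}$ at the best constant rate, and $(\log n/n)^{2/3}$ under the best design. \hfill$\diamond$
\end{example}

\subsection{Outline of proofs}

In Propositions~\ref{prop:Q} and~\ref{prop:ladder}, probing continues until all prescribed runs are complete. Lemma~\ref{lem:budget} bounds the probability that this takes more than $n$ probes. Put $\alpha=\min\{\eta,1/2\}$.

\begin{proposition}\label{prop:Q}
For $m\geq1$ and $h^2\geq\xi\geq1$,
\[
\E\|\widehat Q-Q\|_x^2\leq C\Big[h^{-2\eta}+\frac\xi m+\frac\xi m\,\e^{h^2/\xi}\Big(\xi^{-\alpha/8}+\sqrt{\xi/m}\Big)\Big]\ .
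\]
\end{proposition}

\begin{proposition}\label{prop:stab}
For $\xi\geq1$ and any two stable pairs with arrival rates in $[\lambda_0,\lambda_1]$,
\[
|\lambda-\lambda'|+\|G-G'\|_x\leq C\|Q_{\lambda,G}-Q_{\lambda',G'}\|_x\ .
\]
\end{proposition}

\begin{proposition}\label{prop:ladder}
If $h=2^J\leq h_n$ and all $m_l\geq1$, then $\E[(\check G(x)-G(x))^2]\leq Ch^{-2\eta}$.
\end{proposition}

\begin{proposition}\label{prop:low}
Let $n\geq2$. In each of the following cases there are $(\lambda_*,G_0),(\lambda_*,G_1)\in\G$ with $|G_1(x)-G_0(x)|\geq D$ for which the laws of $(I_0,\ldots,I_n)$ are within total variation distance $1/2$:
\begin{enumerate}
\item[(a)] a constant rate $\xi\in[1,n]$, with $D=c\sqrt{\xi/n}$;
\item[(b)] a constant rate $\xi\in[1,n]$, with $D=c(\xi\log n)^{-\eta/2}$;
\item[(c)] an arbitrary design, with $D=ch_n^{-\eta}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
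By Le Cam's two-point bound \cite[Ch.~2]{T}, two pairs as in Proposition~\ref{prop:low} force the worst-case MSE to be at least $D^2/16$. Parts (a) and (b) give the lower bound.

The loss in \eqref{eq:up1} is bounded, so we may assume $n\geq4/\delta$, and then $m\geq cn$. Put $\bar T=n/\xi\geq1$, so that $\e^{h^2/\xi}=\e\bar T^\zeta$. The minimum-distance property gives $\|Q_{\widehat\lambda,\widehat G}-Q\|_x\leq2\|\widehat Q-Q\|_x+1/n$. By Propositions~\ref{prop:Q} and~\ref{prop:stab} and Lemma~\ref{lem:budget}, the left side of \eqref{eq:up1} is at most
\[
C\big(h^{-2\eta}+\bar T^{-1}+\bar T^{\zeta-1}\xi^{-\alpha/8}\big)\ .
\]
If $\xi^{\alpha/8}\geq\bar T^\zeta$, the third term is at most the second. Otherwise $\xi^\eta\leq\bar T^{8\zeta\eta/\alpha}\leq\bar T^{1/2}$, and the third term is at most $\bar T^{-3/4}\leq\xi^{-\eta}\bar T^{-1/4}\leq Ch^{-2\eta}$.

Finally, if $\xi\leq n^{1/(1+\eta)}$ then $h^2\geq c\,\xi\log n$, while for larger $\xi$ we have $h^{-2\eta}\leq\xi^{-\eta}\leq\xi/n$.
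\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
The lower bound follows from Proposition~\ref{prop:low}(c). For $h\geq1$ we have $d(h)\geq c\max\{1,h^{1-\eta}\}$. Hence, for $1\leq h\leq h_n$,
\begin{equation}\label{eq:hn}
h/n\leq C\,hd(h)/n\leq Ch^{-2\eta}\ ,\qquad h^2/n\leq Ch^{-\eta}\ .
\end{equation}
In particular, all $m_l\geq1$ for large $n$, and the remaining $n$ are absorbed in the constant. By Lemma~\ref{lem:budget} the ladder is incomplete with probability at most $C(1/n+(h^2/n)^2)\leq Ch^{-2\eta}$. Proposition~\ref{prop:ladder} and $h>h_n/2$ give the upper bound. The three cases correspond to $d(h)\asymp h^{1-\eta}$, $d(h)=\log(1+h)$ and $d(h)\asymp1$.
\end{proof}

\section{Proofs and auxiliary results}\label{sec:proofs}

Section~\ref{sec:prelim} collects the facts about busy periods and runs. The upper bounds are proved in Section~\ref{sec:up} and the lower bounds in Section~\ref{sec:low}.

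\subsection{Preliminaries}\label{sec:prelim}

The first three moments of $H$ are polynomials in $\lambda$, $(1-\rho)^{-1}$ and the first three moments of $B$, as is seen by differentiating \eqref{eq:KT}. They are therefore bounded on $\G$, and the first equals $\E[B]/(1-\rho)$. The mean time to empty the queue from level $v$ is $v/(1-\rho)$. The stationary workload has mean $\lambda\E[B^2]/(2(1-\rho))$ and law
\begin{equation}\label{eq:PK}
(1-\rho)\sum_{k\geq0}\big(\lambda\bar G(t)\diff t\big)^{*k}
\end{equation}
(see \cite{A}). We fix an integer $r>\eta$. We will repeatedly use that independent centered real variables satisfy
\begin{equation}\label{eq:four}
\E\Big[\Big(\sum_jX_j\Big)^4\Big]\leq3\Big(\sum_j\E[X_j^2]\Big)^2+\sum_j\E[X_j^4]\ .
\end{equation}

\begin{lemma}\label{lem:decay}
For $\Re q\geq0$ we have $|\beta(q)|\leq C(1+|q|)^{-\eta}$. In particular, $H$ is continuous.
\end{lemma}
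\begin{proof}
The function $p^\eta\widetilde G(p)$ is analytic in the right half-plane, continuous up to the boundary, and of polynomial growth. Its modulus is at most $C_0$ on the imaginary axis, and hence throughout the half-plane by the Phragm\'en--Lindel\"of theorem. Now apply \eqref{eq:KT}, with $\Re\psi(q)\geq0$, $|\psi(q)|\geq|q|-2\lambda_1$ and $|\beta|\leq1$.
\end{proof}

\begin{lemma}\label{lem:run}
Successive runs at prescribed rates are independent. For a run at rate $\xi\geq1$, $K$ given $S$ is Poisson with mean $\xi S$, and \eqref{eq:Pi} holds. With $a=\lambda/(\lambda+\xi)\leq\lambda_1/\xi$,
\begin{equation}\label{eq:pos}
\E[\e^{-qS};S>0]=a\beta(q)\Pi(q)\ ,\qquad(1+2\lambda_1)^{-1}\leq|\Pi(q)|\leq1\ .
\end{equation}
Furthermore, $\E[K+1]=1/(1-\rho)$, and $\E[S^j]\leq C/\xi$ and $\E[K^j]\leq C\xi^{j-1}$ for $j=1,2,3$.
\end{lemma}
\begin{proof}
The system regenerates at idle probes. Whenever it is empty, the next arrival precedes the next probe with probability $a$. A run therefore contains $N$ independent busy periods, where $\P(N=k)=(1-a)a^k$, and probes fall in them at rate $\xi$. This gives \eqref{eq:Pi}, \eqref{eq:pos} and the mean of $K$. The factorial moments of $N$ are $j!(\lambda/\xi)^j$, so $\E[S^j]\leq\E[N^j]\int t^jH(\diff t)\leq C/\xi$. The factorial moments of $K$ are $\xi^j\E[S^j]$.
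\end{proof}

\begin{lemma}\label{lem:budget}
Suppose a design uses rate $\xi'$ until the first idle probe, and then collects at most $\delta n/4$ runs at prescribed rates in $[1,\xi'']$. The probability that it has not finished by probe $n$ is at most $C(\xi'/n+(\xi''/n)^2)$.
\end{lemma}
\begin{proof}
The index $N_0$ of the first idle probe has mean at most $(\xi'\E[V(0)]+1)/(1-\rho)$, so $\P(N_0>n/2)\leq C\xi'/n$. The runs use more than $n/2$ probes only if $\sum_j(1+K_j\wedge n)>n/2$. This sum has mean at most $n/4$. Since $\E[(K_j\wedge n)^4]\leq n\E[K_j^3]$, Lemma~\ref{lem:run} and \eqref{eq:four} bound its fourth central moment by $C(n\xi'')^2$. Apply Markov's inequality.
\end{proof}

The next lemma reverses Tak\'acs' classical series for $H$ in terms of $G$.

\begin{lemma}\label{lem:inv}
For every stable pair and $y\geq0$,
\begin{equation}\label{eq:series}
G(y)=\sum_{k\geq1}\frac1{k!}\int_{[0,y]}\e^{\lambda t}(-\lambda t)^{k-1}H^{*k}(\diff t)\ .
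\end{equation}
For pairs in $\G$, formula \eqref{eq:inv} holds and its integrand is bounded in modulus by $C(1+|s|)^{-1-\eta}$.
\end{lemma}
\begin{proof}
Let $u>\lambda$. Since $t^{k-1}\e^{-ut}\leq(k-1)!/u^{k-1}$, the LST at $u+\lambda$ of the right side of \eqref{eq:series} converges absolutely. It equals
\[
\frac1\lambda\sum_{k\geq1}\frac1{k!}\frac{\diff^{k-1}}{\diff u^{k-1}}\big(\lambda\beta(u)\big)^k\ .
\]
On a circle around $u$ with radius in $(\lambda,u)$, the function $|\lambda\beta|$ is smaller than the radius. By Lagrange's theorem \cite[\S7.32]{WW}, the equation $q=u+\lambda\beta(q)$ has one root inside the circle, and the displayed expression equals $(q-u)/\lambda=\beta(q)$. As $\psi(q)=u+\lambda$, this is $\widetilde G(u+\lambda)$. Uniqueness of Laplace transforms gives \eqref{eq:series}.

Now put $q=1+is$ and $g_k(s)=\frac1{k!}\int_0^x\e^{(q+\lambda)t}(-\lambda t)^{k-1}\diff t$. Integration by parts gives $|g_k(s)|\leq C^k/(k!|q|)$. By Parseval's formula, the $k$th term of \eqref{eq:series} at $y=x$ is $(2\pi)^{-1}\int g_k(s)\beta(q)^k\diff s$. The formula is justified by Gaussian smoothing, because $H^{*k}$ has no atoms and the integrand is integrable by Lemma~\ref{lem:decay}. The same bounds permit summation under the integral, and $\lambda\sum_kg_k(s)\beta(q)^k=\Psi_s(\lambda,\phi(q))$.
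\end{proof}

\subsection{Proofs of Propositions~\ref{prop:Q}--\ref{prop:ladder}}\label{sec:up}

\begin{proof}[Proof of Proposition~\ref{prop:Q}]
Let $\kappa(z)=(2\pi)^{-1}\int w(u)\e^{iuz}\diff u$. This is an even Schwartz function with integral one whose moments of positive order vanish, and
\begin{equation}\label{eq:sign}
\frac1\pi\int_0^hw(s/h)\frac{\sin(sy)}s\diff s=\int_0^{hy}\kappa(z)\diff z=\frac12\int_\R\kappa(z)\,\mathrm{sign}(y+z/h)\diff z\ .
\end{equation}

\emph{Step 1: regularity of $Q$.} Set $Q(t)=Q(0)\leq\lambda_1$ for $t<0$. By \eqref{eq:pos} and Lemma~\ref{lem:decay}, the function $\sigma(s)=\xi\E[\e^{isS};S>0]$ satisfies $|\sigma(s)|\leq C(1+|s|)^{-\eta}$. L\'evy's inversion formula reads
\begin{equation}\label{eq:levy}
Q(u)-Q(t)=\frac1{2\pi}\int_\R\sigma(s)\frac{\e^{-isu}-\e^{-ist}}{is}\diff s\ .
\end{equation}
It gives $|Q(u)-Q(t)|\leq C|u-t|^\alpha$. For $t>0$ it also gives
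\begin{equation}\label{eq:zero}
|Q(t)-Q(0)|=\Big|\sum_{j=0}^r(-1)^j\binom rjQ(t-jt)\Big|\leq C\int_\R\frac{1\wedge|st|^r}{|s|^{1+\eta}}\diff s\leq Ct^\eta\ .
\end{equation}

\emph{Step 2: bias.} For $t\in[0,x]$ put $\tau=\sqrt{t\vee h^{-1}}$ and $\tau_z=\tau+z/h$. By \eqref{eq:sign} and $\E[\Lambda_K(s)|S]=\cos(s\sqrt S)$,
\[
\E[\widehat Q(t)]=\int_\R\kappa(z)\,\mathrm{sign}(\tau_z)\,Q(\tau_z^2)\diff z\ .
\]
The sign equals one for $z>-\sqrt h$, so deleting it changes the integral by $O(h^{-\eta})$. Every positive power of $\tau_z^2-\tau^2=2\tau z/h+z^2/h^2$ integrates to zero against $\kappa$. Taylor's formula therefore yields
\[
\Big|\int_\R\kappa(z)\big(\e^{-is\tau_z^2}-\e^{-is\tau^2}\big)\diff z\Big|\leq C\big(1\wedge|s/h|^r\big)\ .
\]
Inserting this in \eqref{eq:levy} gives $|\E[\widehat Q(t)]-Q(\tau^2)|\leq Ch^{-\eta}$. By \eqref{eq:zero}, $Q(\tau^2)$ may be replaced with $Q(t)$.

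\emph{Step 3: reduction to Gaussian noise.} Given $(S,K)$, let $\Gamma$ be Gamma distributed with shape $K+\frac12$ and unit scale. Let $Y=\pm\sqrt{\Gamma/\xi}$, with an independent fair sign. By the Poisson-mixture representation of the noncentral chi-square law, $2\Gamma$ given $S$ is distributed as $(\sqrt{2\xi S}+Z)^2$ with $Z$ standard normal. Hence, given $S$,
\begin{equation}\label{eq:gauss}
Y\ \overset{\rm d}{=}\ \pm\sqrt S+Z/\sqrt{2\xi}\ .
\end{equation}
Both $\Lambda_K(s)$ and $\e^{s^2/(4\xi)}\E[\cos(sY)|K]$ have conditional mean $\cos(s\sqrt S)$ for every value $S\geq0$. They are equal, by completeness of the Poisson family.

Put $L=h^2/(4\xi)$ and
\[
R(y)=\frac1\pi\int_0^\infty f(u)\sin(uy)\diff u\ ,\qquad f(u)=\frac{w(u)\e^{Lu^2}-\e^{-u^2/2}}u\ .
\]
The function $f$ is odd and smooth. The functions $f(u)$, $uf(u)$ and their first two derivatives have $L^1$ norms at most $C\e^{2L}$. Two integrations by parts give
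\begin{equation}\label{eq:R}
|R(y)|+|R'(y)|\leq C\e^{2L}(1+|y|)^{-2}\ .
\end{equation}
Let $\Phi$ be the standard normal CDF, $v=h\tau$ and $\ind_j=\ind\{K_j\geq1\}$. Using $\Lambda_0=1$, the symmetry of $Y$ given $K$, and the sine-integral formula for $\Phi-\frac12$, we obtain
\begin{equation}\label{eq:rep}
\widehat Q(t)=\frac\xi m\sum_{j=1}^m\ind_j\,\E\Big[1+2\int_0^v\kappa(z)\diff z-2\Phi(v-hY_j)-2R(v-hY_j)\,\Big|\,K_j\Big]\ .
\end{equation}

\emph{Step 4: stochastic error.} By Jensen's inequality we may drop the conditional expectations in \eqref{eq:rep} when bounding $\E\|\widehat Q-\E\widehat Q\|_x^2$. We take the supremum over all $v\in\R$. Since $\E[\ind_j]\leq a\leq C/\xi$, the terms without $Y_j$ contribute at most $C\xi/m$.

Next, $\Phi(v-hY_j)$ is the conditional mean of $\ind\{hY_j+Z_j'\leq v\}$, for new independent standard normal variables $Z_j'$. Apply Jensen's inequality again, symmetrize with random signs, and apply Doob's inequality after sorting the points $hY_j+Z_j'$. The contribution of this term is at most $C\xi^2m^{-2}\sum_j\E[\ind_j]\leq C\xi/m$.

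It remains to treat $W(v)$, the centered version of $m^{-1}\sum_j\ind_jR(v-hY_j)$. Let $\mu(v)=\E[\ind_1(1+|v-hY_1|)^{-2}]$, so that $\int\mu\leq C/\xi$. For every $u\geq0$,
\[
\xi\,\P\big(S>0,\ u\leq\sqrt S\leq u+1/h\big)\leq Ch^{-\alpha/2}\ .
\]
For $u\leq\sqrt h$ this follows from Step 1, since the interval for $S$ has length at most $3h^{-1/2}$. For $u>\sqrt h$ it follows from $\xi\E[S]\leq C$. By \eqref{eq:gauss}, the same bound holds for $\xi\P(S>0,\,u\leq Y\leq u+1/h)$ and all real $u$. Summing over intervals gives $\sup\mu\leq Ch^{-\alpha/2}/\xi$.

Now $\sup W^4\leq4\int|W|^3|W'|\leq3\int W^4+\int(W')^4$. By \eqref{eq:four} and \eqref{eq:R},
\[
\E[\sup W^4]\leq C\e^{8L}\int_\R\Big(\frac{\mu(v)^2}{m^2}+\frac{\mu(v)}{m^3}\Big)\diff v
\leq C\e^{8L}\Big(\frac{h^{-\alpha/2}}{\xi^2m^2}+\frac1{\xi m^3}\Big)\ .
\]
Take square roots, multiply by $\xi^2$, and use $4L=h^2/\xi$ and $h\geq\sqrt\xi$. This gives the last term of the proposition.
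\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Primes refer to the second pair. By \eqref{eq:Pi}, $1/\Pi$ is the LST of the signed measure $\nu=(1+\lambda/\xi)\delta_0-(\lambda/\xi)H$, whose total variation norm is at most $1+2\lambda_1$. The functions $\lambda\bar H$ and $Q$ have Laplace transforms $\phi(q)/q$ and $\xi(1-\Pi(q))/q$. Since $\phi-\phi'=\xi(\Pi'-\Pi)/(\Pi\Pi')$, we have
\[
\lambda\bar H-\lambda'\bar H'=(Q-Q')*\nu*\nu'\quad\text{on }[0,\infty)\ .
\]
Evaluating first at zero and then on $[0,x]$ gives $|\lambda-\lambda'|+\|H-H'\|_x\leq C\|Q-Q'\|_x$.

Now use \eqref{eq:series} and $\|H^{*k}-(H')^{*k}\|_x\leq k\|H-H'\|_x$. The weight $\e^{\lambda t}(\lambda t)^{k-1}/k!$ is increasing in $t$. On $[0,x]$, both the weight and its derivative in $\lambda$ are at most $C^k/k!$. After integration by parts, the $k$th terms for the two pairs differ by at most $(C^k/k!)(2k\|H-H'\|_x+|\lambda-\lambda'|)$, uniformly in $y\leq x$. Sum over $k$.
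\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ladder}]
\emph{Step 1: the arrival rate.} At probing rate $h$, the probability $p=\P(K=0)=\Pi(h)$ is bounded away from zero and satisfies $h(1/p-1)=\lambda-\lambda\beta(h)$. Hence
\[
|\check\lambda-\lambda|\leq C\big(h|\widehat p-p|+h^{-\eta}\big)\ .
\]
This follows from Lemma~\ref{lem:decay} if $\widehat p\geq p/2$, and from the boundedness of $\check\lambda$ otherwise. Since $1-p\leq C/h$, \eqref{eq:hn} gives $\E[(\check\lambda-\lambda)^2]\leq C(h/n+h^{-2\eta})\leq Ch^{-2\eta}$.

\emph{Step 2: linearization.} For $s\in\B_l$ write $\xi=4^l$, $q=1+is$ and $z_s=1-q/\xi$, and let $\Pi$ and $a$ refer to this rate. We have $|z_s|\leq1$, because $1+s^2\leq2\xi$. Thus $\varepsilon(s)=\xi(\Pi(q)-\widehat\Pi(s))$ is centered. By \eqref{eq:hn},
\begin{equation}\label{eq:sum}
\sum_{l=0}^J4^l/m_l\leq Ch^2/n\leq Ch^{-\eta}\ .
\end{equation}
In particular $4^l/m_l\leq C$. As $|1-z_s^K|\leq2\cdot\ind\{S>0\}$, \eqref{eq:four} gives $\E|\varepsilon(s)|^4\leq C(4^l/m_l)^2$. Moreover,
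\begin{equation}\label{eq:lin}
|\widehat\phi(s)-\phi(q)|\leq C|\varepsilon(s)|\ ,\qquad
\big|\widehat\phi(s)-\phi(q)-\varepsilon(s)/\Pi(q)^2\big|\leq C|\varepsilon(s)|^2\ .
\end{equation}
Indeed, if $|\varepsilon|$ is below a small constant then no reset occurs and $\widehat\phi-\phi=\varepsilon/(\Pi\widehat\Pi)$, with both factors of the denominator bounded away from zero. Otherwise \eqref{eq:lin} holds because $\widehat\phi$, $\phi$ and $1/\Pi$ are bounded.

Let $\chi(y)=\int_0^x\e^{yt}\diff t=(\e^{xy}-1)/y$, so that $\Psi_s(u,v)=\int_v^u\chi(q+y)\diff y$. For complex $|v|\leq3\lambda_1$ and real $u\in[0,\lambda_1]$,
\begin{equation}\label{eq:chi}
|\chi(q+v)|+|\chi'(q+v)|\leq\frac C{|q|}\ ,\qquad\Big|\int_{\B_l}\chi(q+u)\diff s\Big|\leq C2^{-l}\ .
\end{equation}
The first bound follows by integrating by parts in $t$. For the second, integrate $\e^{isx}/(1+u+is)$ by parts in $s$, and use the symmetry of $\B_l$ for the term $1/(1+u+is)$.

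Put $A(s)=\chi(\psi(q))/\Pi(q)^2$ and $Z_l=\int_{\B_l}A(s)\varepsilon(s)\diff s$. Lemma~\ref{lem:inv}, \eqref{eq:lin} and \eqref{eq:chi} give
\[
\Big|\int_{-h}^h\Psi_s(\check\lambda,\widehat\phi(s))\diff s-2\pi\lambda G(x)+\sum_{l=0}^JZ_l\Big|
\leq C\Big(|\check\lambda-\lambda|+h^{-\eta}+\int_{-h}^h\frac{|\varepsilon(s)|^2}{|q|}\diff s\Big)\ .
\]
The right side has $L^2$ norm at most $Ch^{-\eta}$, by Step 1, Minkowski's inequality and \eqref{eq:sum}.

\emph{Step 3: the linear term.} The $Z_l$ are independent and centered. Since $K=0$ on $\{S=0\}$,
\[
\E|Z_l|^2\leq\frac{2\xi^2}{m_l}\bigg(a\Big|\int_{\B_l}A(s)\diff s\Big|^2+\E\Big[\Big|\int_{\B_l}A(s)z_s^K\diff s\Big|^2;S>0\Big]\bigg)\ .
\]
We have $A(s)=\chi(q+\lambda)+O\big((|\beta(q)|+1/\xi)/|q|\big)$. Therefore
\[
\Big|\int_{\B_l}A(s)\diff s\Big|^2\leq C(2^{-l}+2^{-l\eta})^2\leq C2^{-l}d(2^l)\ .
\]
For $s,s'\in\B_l$, the number $\tilde q=\xi(1-z_s\overline{z_{s'}})$ has nonnegative real part and satisfies $|\tilde q|\geq|s-s'|-2$. By \eqref{eq:pos} and Lemma~\ref{lem:decay},
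\[
\big|\E[(z_s\overline{z_{s'}})^K;S>0]\big|\leq a|\beta(\tilde q)|\leq Ca(1+|s-s'|)^{-\eta}\ .
\]
Since $|A|\leq C2^{-l}$ on $\B_l$, the second term in the bracket is also at most $Ca2^{-l}d(2^l)$. Using $a\leq C/\xi$ and \eqref{eq:hn},
\[
\sum_{l=0}^J\E|Z_l|^2\leq C\sum_{l=0}^J\frac{2^ld(2^l)}{m_l}\leq C\,\frac{hd(h)}n\leq Ch^{-2\eta}\ .
\]
Divide by $2\pi\check\lambda\geq2\pi\lambda_0$ and use Step 1 once more. Projection on $[0,1]$ does not increase the error.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:low}}\label{sec:low}

Throughout, $\lambda=\lambda_*$. We start with two observations.

First, each distribution constructed below has the form $(1-b)G_*(\diff t)+\epsilon g(t)\diff t$, where $b\in[0,1]$ and
\begin{equation}\label{eq:adm}
\int_0^\infty(1+t^3)|g(t)|\diff t\leq C\ ,\qquad\Big|\int_0^\infty\e^{ist}g(t)\diff t\Big|\leq C|s|^{-\eta}\ .
\end{equation}
By the strict inequalities in Assumption~\ref{as:class}, it belongs to the class once $\epsilon$ is a sufficiently small constant. We fix such an $\epsilon$.

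Second, by \eqref{eq:PK} the laws of $V(0)$ under two members $G_0,G_1$ of the class are within total variation distance
\begin{equation}\label{eq:init}
C\int_0^\infty|G_1(t)-G_0(t)|\diff t\ .
\end{equation}
At this cost we may give $V(0)$ the same law under both hypotheses.

Let $F_-$ and $F_+$ be CDFs with $C^\infty$ densities that are compactly supported in $(0,x)$ and $(2x,\infty)$, respectively.

\begin{proof}[Proof of part (a)]
Let $u=c_1\sqrt{\xi/n}$ with $c_1\leq1$, and put
\[
G_0=(1-2\epsilon)G_*+\epsilon F_-+\epsilon F_+\ ,\qquad G_1=G_0+\epsilon u(F_--F_+)\ .
\]
Then $G_1(x)-G_0(x)=\epsilon u$. The Kullback--Leibler divergence of $G_1$ from $G_0$ is at most the chi-square divergence, which is at most $2\epsilon u^2$. The bits are determined by $V(0)$, the arrival and probing epochs, and the sizes of the jobs that arrive by $T_n$. The mean number of these jobs is $\lambda n/\xi$. With a common law for $V(0)$, the divergence between the laws of the bits is thus at most $2\epsilon\lambda c_1^2$. Pinsker's inequality and \eqref{eq:init} bound the total variation distance by $Cc_1$, which is at most $1/2$ for small $c_1$.
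\end{proof}

\begin{proof}[Proof of part (b)]
\emph{Step 1: the alternatives.} Let $\kappa_1(y)=(2\pi)^{-1}\int(w(u/4)-w(u/2))\e^{iuy}\diff u$. This is an even Schwartz function with $\kappa_1(0)>0$, and its spectrum lies in $1\leq|u|\leq4$. For $h\geq1$ and $t>0$ define
\begin{align*}
\Delta(t)&=h^{-\eta}\,t^{r+5/2}\e^{-t}\big[\kappa_1(h\sqrt t-h\sqrt x)+\kappa_1(h\sqrt t+h\sqrt x)\big]\ ,\\
U(t)&=h^{1-\eta}\,t^{r+1}\e^{-t/2}\big(1+h^2(\sqrt t-\sqrt x)^2\big)^{-1}\ .
\end{align*}
Each differentiation costs at most a factor $Ch(1+1/t)$, so for some $C_1\geq1$,
\[
|\Delta^{(j+1)}(t)|+|U^{(j)}(t)|\leq C_1h^j(1+1/t)^jU(t)\ ,\qquad0\leq j\leq r\ .
\]
These derivatives vanish at zero. The substitution $t=y^2$ shows that
\[
\int_0^\infty(1+t^3)(1+1/t)^rU(t)\diff t\leq Ch^{-\eta}\ .
\]
Integrating by parts $r$ times, the Fourier transforms of $U$ and $\Delta'$ are bounded by $Ch^{-\eta}(1\wedge|h/s|^r)\leq C|s|^{-\eta}$. Both functions therefore satisfy \eqref{eq:adm}, uniformly in $h$. Put
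\[
G_0(\diff t)=\Big(1-\epsilon\int U\Big)G_*(\diff t)+\epsilon U(t)\diff t\ ,\qquad G_1=G_0+(\epsilon/C_1)\Delta\ .
\]
Since $|\Delta'|\leq C_1U$ and $\Delta(0)=\Delta(\infty)=0$, $G_1$ is a CDF. For $h$ above a constant, $G_1(x)-G_0(x)\geq ch^{-\eta}$.

\emph{Step 2: their transforms are close on a disc.} Let $\mathbb D=\{p:|p-\xi-\lambda|\leq\xi+\lambda\}$. For $p\in\mathbb D$ we have $|p+1|\geq1$ and $\Re(1/(p+1))\geq1/(2(\xi+\lambda+1))\geq c/\xi$. Also,
\[
\int_0^\infty\e^{-pt}\Delta(t)\diff t=2h^{-\eta}\int_\R y^{2r+6}\e^{-(p+1)y^2}\kappa_1(hy-h\sqrt x)\diff y\ .
\]
Insert the Fourier representation of $\kappa_1$. Up to a factor of modulus one, the integral in $y$ becomes the derivative of order $2r+6$ of $s\mapsto\sqrt{\pi/(p+1)}\,\e^{-s^2/(4(p+1))}$, at a point with $h\leq|s|\leq4h$. Consequently
\[
\sup_{p\in\mathbb D}\,(1+|p|)\Big|\int_0^\infty\e^{-pt}\Delta(t)\diff t\Big|\leq Cb_n\ ,\qquad b_n:=\xi h^{2r+6}\e^{-ch^2/\xi}\ .
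\]
Using subscripts for the two hypotheses, we get $|\widetilde G_1-\widetilde G_0|\leq Cb_n$ on $\mathbb D$. Taking $p=0$ gives $|\rho_1-\rho_0|\leq Cb_n$.

\emph{Step 3: the laws of the bits are close.} Let $q=\xi(1-z)$ with $|z|\leq1$. Then $\psi_0(q)=\xi+\lambda-\xi z-\lambda\beta_0(q)$ lies in $\mathbb D$. The function $\widetilde G_1$ is Lipschitz with constant $\rho_1/\lambda$ on the right half-plane. By \eqref{eq:KT},
\[
|\beta_1(q)-\beta_0(q)|\leq|\widetilde G_1(\psi_1(q))-\widetilde G_1(\psi_0(q))|+Cb_n\leq(1-\delta)|\beta_1(q)-\beta_0(q)|+Cb_n\ .
\]
By \eqref{eq:Pi}, the two generating functions of $K$ differ by at most $Cb_n$ on the unit disc. Cauchy's estimate gives $|\P_1(K=k)-\P_0(K=k)|\leq Cb_n$ for every $k$.

The bits form a renewal sequence. The index $N_0$ of the first idle probe is zero for an empty start, and has the equilibrium law $\P(N_0=k)=(1-\rho)\P(K\geq k)$ for a stationary start. The vector $(I_0,\ldots,I_n)$ is a function of the independent variables $N_0\wedge(n+1),K_1\wedge n,\ldots,K_n\wedge n$. Its two laws are therefore within distance $Cn^2b_n$.

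Take $h^2=C_2\xi\log n$. Since $\xi\leq n$, we have $n^2b_n\leq C_2^{r+3}n^{2r+9-cC_2}$. This tends to zero as $C_2\to\infty$, uniformly in $n\geq2$, so a large constant $C_2$ completes the proof.
\end{proof}

For part (c) we use the absence of a clock. Shortening a job has the same effect on the order of events as slowing down both the arrivals and the probes while that job is served.

\begin{proof}[Proof of part (c)]
\emph{Step 1: the alternatives.} Fix an integer $l_0\geq0$ with $2^{-l_0}\leq x/2$. Let $J\geq l_0$ be the smallest integer with $h:=2^J\geq h_n$, so that $h\asymp h_n$. Put
\[
f(t)=\sum_{l=l_0}^J2^{l(1-\eta)}w\big(2^l(t-x)\big)\ .
\]
This function is supported in $[x/2,3x/2]$ and has bounded integral. Its Fourier transform is bounded by $C\sum_l2^{-l\eta}(1+2^{-l}|s|)^{-r}\leq C|s|^{-\eta}$. It is constant on $\mathcal W=[x-\frac1{2h},x+\frac1{2h}]$, and $f(x)\geq\max\{h^{1-\eta},c\,d(h)\}$. For small $c_1>0$ define
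\begin{align*}
G_0(\diff t)&=\Big(1-\epsilon-\epsilon\int f\Big)G_*(\diff t)+\epsilon f(t)\diff t+\epsilon F_+(\diff t)\ ,\\
G_1(t)&=G_0(t)+\epsilon c_1h^{-\eta}w\big(2h(t-x)\big)\ .
\end{align*}
Then $G_1(x)-G_0(x)=\epsilon c_1h^{-\eta}$, and the derivative of $h^{-\eta}w(2h(t-x))$ satisfies \eqref{eq:adm}.

We realize $G_1$ by slightly shortening a few jobs, which also shows that it is a CDF. Draw $B$ from the mixture $G_0$, and call the job \emph{special} if $B$ comes from the component $\epsilon f$ and lies in $\mathcal W$. This has probability $\epsilon f(x)/h$. Put $\vartheta=c_1h^{-\eta}/f(x)\leq c_1/h$. For small $c_1$, the map $\Theta(t)=t+\vartheta w(2h(t-x))$ is an increasing bijection of $\mathcal W$. Let $\theta=\Theta^{-1}(B)/B$ for special jobs and $\theta=1$ for the others. For $t\in\mathcal W$,
\[
\P(\theta B\leq t)-\P(B\leq t)=\epsilon f(x)(\Theta(t)-t)=G_1(t)-G_0(t)\ .
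\]
Hence $\theta B$ has CDF $G_1$. Also $\theta\geq3/5$ and $|\theta-1|\leq C\vartheta$.

\emph{Step 2: a time change.} By \eqref{eq:init}, at a cost $Cc_1$ we give $V(0)$ a common law and regard it as a single non-special job. We may assume that jobs are served in order of arrival. Attach independent copies of $(B,\theta)$, together with the indicator of being special, to the successive arrivals. Consider the queue with service times $B$. Let $\theta(t)$ be the factor of the job in service just before $t$, with $\theta(t)=1$ if the server is idle. Let $\xi(t)=\xi_j$ for $T_{j-1}<t\leq T_j$.

Conditionally on $V(0)$ and all the marks, define two laws for the arrival and probing processes up to $T_n$. Under $\P_0$ their intensities are $\lambda$ and $\xi(t)$. Under $\P_1$ they are $\lambda\theta(t)$ and $\xi(t)\theta(t)$. The law $\P_0$ describes the probed queue with job-size distribution $G_0$. Under $\P_1$, measure time by the clock $\int_0^t\theta(u)\diff u$. In this clock the service times are $\theta B$, arrivals have rate $\lambda$, and probes have the rates prescribed by the design. The clock preserves the order of arrivals, departures and probes. The bits under $\P_1$ are therefore distributed as those of the probed queue with job-size distribution $G_1$.

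By the likelihood formula for point processes \cite[Ch.~VI]{Br},
\[
\log\frac{\diff\P_0}{\diff\P_1}=\int_0^{T_n}(\lambda+\xi(t))(\theta(t)-1)\diff t-\sum_t\log\theta(t)\ ,
\]
where the sum is over arrival and probing epochs in $(0,T_n]$. Both terms are integrable, because $\xi(t)\geq1$ and $\E_0\int_0^{T_n}\xi(t)\diff t=n$. The Kullback--Leibler divergence is thus
\begin{align}
\mathrm{KL}(\P_0,\P_1)&=\E_0\int_0^{T_n}(\lambda+\xi(t))\big(\theta(t)-1-\log\theta(t)\big)\diff t\notag\\
&\leq C\vartheta^2\,\E_0\int_0^{T_n}\xi(t)\,\ind\{\text{a special job is in service at }t\}\diff t\ .\label{eq:KL}
\end{align}

\emph{Step 3: a design cannot target special jobs.} Let $\mathcal H_t$ be generated by $V(0)$ and by the arrival, departure and probing epochs up to $t$. The variable $\xi(t)\ind\{t\leq T_n\}$ is $\mathcal H_t$-measurable. Under $\P_0$ and given $\mathcal H_t$, a job in service (other than the initial one) with elapsed service $u$ is distributed as a generic job conditioned on $B>u$. If $u>2x$ it is not special. If $u\leq2x$ then $\bar G_0(u)\geq\epsilon$, so it is special with probability at most $f(x)/h$. By \eqref{eq:KL},
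\[
\mathrm{KL}(\P_0,\P_1)\leq C\vartheta^2\,\frac{nf(x)}h=\frac{Cc_1^2\,n}{h^{2\eta+1}f(x)}\leq Cc_1^2\ .
\]
Pinsker's inequality completes the proof when $c_1$ is small.
\end{proof}

\section{Queue-length observations}\label{sec:ql}

A probe that cannot measure the workload may still be able to count the jobs in the system. Under the best design, this additional information changes the risk by at most a constant factor.

\begin{theorem}\label{thm:ql}
Suppose that $V(0)=0$ and that jobs are served in order of arrival. Let each probe report the number of jobs present, or even the whole ordered list of arrivals and departures so far, without their epochs. Allow the probing rates to depend on these reports. Then the minimax MSE for $G(x)$, over all designs and estimators, is of order $h_n^{-2\eta}$.
\end{theorem}
\begin{proof}
The reports determine the bits, so Theorem~\ref{thm:seq} gives the upper bound. The proof of Proposition~\ref{prop:low}(c) uses two properties of the observations: they are preserved by the time change, and those made by time $t$ are $\mathcal H_t$-measurable. The reports have both properties.
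\end{proof}

\section{Concluding remarks}\label{sec:end}

One bit per probe determines both the arrival rate and the job-size distribution of a stable M/G/1 queue. The attainable accuracy depends strongly on the design. It is logarithmic at a fixed probing rate, of order $(n\log n)^{-\eta/(1+\eta)}$ at the best constant rate, and polynomially better when several rates are combined.

The lower bounds concern samples that contain neither workload values nor probing epochs. They do not address the optimality of the workload estimator in \cite{R}. If the epochs are recorded, the bits become interval-censored measurements of busy periods. The upper bounds remain valid in that case, but the minimax risk is a different question.

The optimal probing rates depend on $\eta$, and it would be useful to have a design that learns them from the data. We also do not know whether queue lengths improve on bits when the probing rate is held fixed, since Theorem~\ref{thm:ql} compares them only under the best design.

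\end{document}
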